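# A rigorous and asymptotically optimal test of finite-range coupling against Gaussian power-law cross-correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blythe [1] proposed a test, built on Detrended Cross-Correlation Analysis, whose purpose is to tell power-law cross-correlation between two long-memory time-series apart from short-range coupling. Its level is derived only asymptotically and for independent series. We determine how well any test can make this distinction. Our null hypothesis is that two stationary series, otherwise arbitrary and possibly carrying polynomial trends of given degree, share nothing but an $\ell$-dependent component. We demand level $\alpha$ at every sample size $N$. The alternatives are Gaussian pairs with Hurst exponents $H,G\in[1/2,1)$, $H+G>1$, and a regular cross-covariance tail of order $\rho|s|^{-\beta}$, with $\rho$ below a fixed constant. For $1\ll\ell\ll N$ the greatest attainable power is $\Phi(\mu-z_\alpha)+o(1)$, where $\mu^2$ is an explicit constant times $\rho^2N\ell^{3-2(H+G+\beta)}$. The limit is the same when the null hypothesis is Gaussian with known spectra. We also give a lower confidence bound for the range of interaction, computable in linear time. For linear processes with four moments it reaches the order $(\rho^2N)^{1/(2(H+G+\beta)-3)}$, which is optimal in the Gaussian regime above.

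## 1 Introduction

Two long-memory recordings from one physical system are seldom independent, since a shared sensor or source of noise is enough to couple them. The question of scientific interest is usually whether their interaction extends to long lags. Detrended Cross-Correlation Analysis (DCCA) [2] is widely used to address this question. In this paper we ask how much power is available to a test which tolerates arbitrary coupling up to a given range and assumes no model for either series. We compute this power in the limit and construct tests which attain it.

### 1.1 Review of earlier tests and the problem setting

We observe $Y_1(t),Y_2(t)$ for $t=1,\dots,N$, and write $X_j(t)=\sum_{s=1}^tY_j(s)$. DCCA removes a polynomial of degree $d\ge1$ from $X_1$ and $X_2$ in windows of length $n$. The correlation of the residuals is the coefficient $\rho_{DCCA}(n)$ of [3], whose quantiles were simulated in [4]. Blythe [1] derived a joint Gaussian approximation across scales and proposed to reject when all, or nearly all, coefficients are large together; see also [5]. Prass and Pumi [6] obtained moments and laws of large numbers for general stationary series.

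We use the following second-order description of power-law cross-correlation. Spectral densities are normalised as $f_j(\lambda)=\sum_s\operatorname{cov}(Y_j(0),Y_j(s))e^{-is\lambda}$, and $(H_1,H_2)=(H,G)$.

**(A1)** $H,G\in[1/2,1)$ and $\sigma:=H+G-1>0$. The function $f_j(\lambda)|\lambda|^{2H_j-1}$ lies between two positive constants on $[-\pi,\pi]$ and tends to $c_j$ as $\lambda\to0$.

**(A2)** $\operatorname{cov}(Y_1(t),Y_2(t+s))=\rho\gamma(s)$, where $0<\rho\le1$ and
$$\gamma(s)=g_0(s)+O(|s|^{-\beta-1}),\qquad g_0(x)=A_\pm|x|^{-\beta}\ \text{ for }\pm x>0 .$$
Here $(A_+,A_-)\ne(0,0)$ and $\beta\ge1-\sigma$.

Bivariate fractional Gaussian noise has $\beta=1-\sigma$. For larger $\beta$ the coherence vanishes at frequency zero, a situation studied by Sela and Hurvich [7].

#### 1.1.1 Problems with the null hypothesis of independence

Add one and the same white noise to two independent fractional Gaussian noises. The cross-covariance then vanishes at every non-zero lag. Nevertheless $\rho_{DCCA}(n)$ converges to a positive constant for each fixed $n>d+1$. A test which uses fixed scales and is calibrated under independence therefore rejects with probability tending to one, even if it requires all scales to agree.

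Kristoufek's rescaled covariance test [8] is aimed at a short-range null hypothesis, but its size and power are assessed by simulation. The rigorous tests known to us concern independence. They include asymptotic tests under long memory [9, 10], the time-shift tests of Harris [11] and of Yuan and Shou [12], which are valid in finite samples, and the consistent shift test of Yao and Zhou [13]. Boguslavskaya [14] obtains optimal power for Lévy processes and in a model of transformed fractional Brownian motions. For all of these tests, short-range coupling belongs to the alternative.

#### 1.1.2 The range of interaction and statistical testing

For an integer $\ell\ge1$, let $\mathcal H_0(\ell)$ be the set of all laws of the form
$$Y_j(t)=\phi_j\big(U_j(t),V(t)\big)+\text{a polynomial in }t\text{ of degree}<d,\qquad j=1,2. \tag{1}$$
Here $U_1,U_2,V$ are independent, strictly stationary processes with arbitrary standard Borel state spaces, and the $\phi_j$ are measurable. The shared process $V$ is $\ell$-dependent, meaning that $(V(s))_{s\le0}$ is independent of $(V(s))_{s>\ell}$. No moments, linearity or ergodicity are required, and the coupling through $V$ may be arbitrarily strong.

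At this level of generality a null hypothesis stated through covariances alone would be useless. Multiplying a centred $Y_2$ by one independent random sign removes all cross-covariance, so no valid test could have power above $2\alpha$.

#### 1.1.3 Proposed solution

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put $A_0=(A_++A_-)/2$, $A_1=(A_+-A_-)/2$ and
$$\theta=2(H+G+\beta)-3,\qquad \kappa=\frac{2^{2\sigma+1}}{\theta}\sum_{e=0}^1\left(A_e\,\frac{\Gamma\big(\sigma+\frac{\beta+e}2\big)}{\Gamma\big(\frac{\beta+e}2\big)}\right)^2 . \tag{2}$$
Let $Q_\rho$ be the centred stationary Gaussian law satisfying (A1) and (A2). Let $\Pi_N$ be the supremum of the power at $Q_\rho$ over all tests, possibly randomised, which reject with probability at most $\alpha$ under every law in $\mathcal H_0(\ell)$.

**Theorem 1.** *Fix $f_1,f_2,\gamma$ as in (A1) and (A2). There is $\rho_0\in(0,1]$ such that $Q_\rho$ exists for $\rho\le\rho_0$ and the following holds. If $\ell$ and $\rho$ depend on $N$ in such a way that*
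$$\ell\to\infty,\qquad \ell/N\to0,\qquad \rho\le\rho_0,\qquad \frac{\kappa\,\rho^2N}{c_1c_2\,\ell^{\theta}}\to\mu^2,\quad\mu\in[0,\infty], \tag{3}$$
*then*
$$\Pi_N\to\Phi(\mu-z_\alpha).$$
*The limit is unchanged if level $\alpha$ is demanded only at the Gaussian members of $\mathcal H_0(\ell)$ with spectral densities $f_1,f_2$.*

Thus finite-sample validity over the whole class (1) costs no power in the limit. The Hurst exponents need not be known either.

**Theorem 2.** *Let $\varepsilon>0$. Let $\beta,A_+,A_-$ be prescribed continuous functions of $\sigma$ on a compact interval $\mathcal I\subset(0,1)$, subject to (A2). There are randomised tests of level $\alpha$ on $\mathcal H_0(\ell)$, not depending on $f_1,f_2$ or $\rho$, with the following property. Along every sequence (3) with $\sigma\in\mathcal I$, the prescribed $\beta,A_\pm$, and $\mu\le1/\varepsilon$, the lower limit of their power is at least $\Phi(\mu-z_\alpha)-\varepsilon$.*

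These tests have several tuning constants. The *gap test* of Section 2.3 depends only on $\alpha$, $d$ and a scale $n$, and it attains the optimal order without any knowledge of the alternative. We apply it at scales $n_*,2n_*,4n_*,\dots$ until it first fails to reject. Let $\widehat R$ be the last scale rejected, or $0$ if there is none.

**Theorem 3.**

*(i) Under $\mathcal H_0(\ell)$, for every $N$, the gap test at any scale $n\ge\ell$ has level $\alpha$, and $\Pr(\widehat R\ge\ell)\le\alpha$.*

*(ii) Let $(Y_1,Y_2)$ be a linear process with i.i.d. vector innovations of finite fourth moment, satisfying (A1) and (A2). There are $C$ and $n_0$, independent of $N$ and, for a given fourth moment, of $\rho$, such that for $n\ge n_0$ and $n_0\le n_*\le x$,*
$$\Pr(\text{no rejection at scale }n)\le\frac{Cn^\theta}{\rho^2N},\qquad \Pr(\widehat R<x)\le\frac{Cx^\theta}{\rho^2N}.$$

*(iii) If $V$ in (1) is only absolutely regular, with coefficient $\mathrm b(n)$ across a gap of $n$ points, the gap test rejects with probability at most $\alpha+N\mathrm b(n)/n$. For a stationary Gaussian pair satisfying (A1), with any cross-covariance $\gamma_{12}$, it rejects with probability at most*
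$$\alpha+C\sqrt{Nn^{-2\sigma-1}}\sum_{|s|>n}|\gamma_{12}(s)| .$$

## 2 Method

This section explains the ideas. The optimal test is defined in Appendix B, and the proofs are in Appendices C and D.

### 2.1 The least favourable short-range coupling

A null law may have cross-covariance at lags $|s|\le\ell$. It imitates the alternative best by using these lags to compensate for the missing tail. Suppose the difference between the two cross-covariances is $\rho\ell^{-\beta}g(s/\ell)$. Then $g=g_0$ outside $(-1,1)$, and the information available for testing is proportional to
$$\mathcal E(g)=\frac1{2\pi}\int|\hat g(u)|^2|u|^{2\sigma}du,\qquad \hat g(u)=\int g(x)e^{-iux}dx .$$
Minimising $\mathcal E$ is the classical Dirichlet problem for the fractional Laplacian on an interval. Its value is $\kappa$. The dual problem supplies the weights with which the optimal statistic combines the lags beyond $\ell$.

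### 2.2 Upper bounding the type I error without a model

Shift tests [11, 12] compare a statistic with its values after one series is translated. Under (1) this comparison is not directly valid, because translation destroys the coupling through $V$.

Our statistic is a sum of bounded products whose two factors use times more than $\ell$ apart. Given $U_1,U_2$, it is approximately Gaussian, and its mean is exactly what it would be if the two series used independent copies of $V$. The coupling can therefore affect only its conditional covariance. We bound that effect from the data by a second shift comparison, and reject only if the bound is small. Under the alternatives (3) with $\mu<\infty$, this check is passed with probability tending to one.

### 2.3 The gap test-statistic and rejection region

Put $n'=(d+2)n$, $M=\lfloor N/2n'\rfloor$ and $K=\lceil1/\alpha\rceil-1$. Define
$$D_j(t)=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}X_j(t+in),\qquad a_i=D_1(2in'),\qquad b_i=D_2\big((2i+1)n'\big).$$
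The filter removes the same trends as DCCA of degree $d$. In contrast to DCCA, the two series are read in alternating windows, separated by gaps of $n$ points. Let
$$F_k=\sum_{i=2K+1}^{M-2K-1}a_ib_{i+k},\qquad Z_k=\max(|F_{2k}|,|F_{2k-1}|).$$
The gap test rejects if $Z_0>Z_k$ for all $0<|k|\le K$. For fixed $\alpha$ and $d$, computing $\widehat R$ takes $O(N)$ operations.

## 3 Examples

The following are consequences of the theorems. We report no simulations.

### 3.1 Evaluating the power for fractional Gaussian noise

Take the symmetric bivariate fractional Gaussian noise with unit variances, correlation $\rho$, and the exponents $H=0.7$, $G=0.8$ used in [1]. Then $\sigma=\beta=1/2$, $\theta=1$, $A_\pm=3/8$ and $c_j=\Gamma(2H_j+1)\sin\pi H_j$. Hence $\mu^2\approx0.076\,\rho^2N/\ell$. For $N=40000$ and $\rho=0.2$, the limiting formula gives power one half at level $0.05$ when $\ell\approx45$.

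### 3.2 Checking the optimality of the confidence bound

Put $\ell_N=(\rho^2N)^{1/\theta}$, and suppose that $1\ll\ell_N\ll N$ and $\rho\le\rho_0$. If $n_0\le n_*\ll\ell_N$, Theorem 3 gives $\widehat R\ge x\ell_N$ with limiting probability at least $1-Cx^\theta$. By Theorem 1, every bound $\widetilde R$ with the coverage property of Theorem 3(i) satisfies
$$\limsup_N Q_\rho(\widetilde R\ge x\ell_N)\le\Phi\Big(\sqrt{\kappa/(c_1c_2)}\;x^{-\theta/2}-z_\alpha\Big).$$
The right-hand side tends to $\alpha$ as $x\to\infty$. So a power law can be followed out to lags of order $\ell_N$ and no further.

### 3.3 Checking robustness to summable cross-covariances

Suppose that (A1) holds with $H+G$ known, and take $n=\lceil N^{1/(2\sigma+1)}\rceil$. By Theorem 3(iii), the gap test has asymptotic level $\alpha$ for every Gaussian pair with absolutely summable cross-covariance. By Theorem 3(ii), its power tends to one against every fixed linear alternative covered there with $\beta<1$, since then $\theta<2\sigma+1$.

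## 4 Conclusion

We have found the limiting power of the best test of finite-range coupling against Gaussian power-law cross-correlation in the regime (3). It is attained by tests which are valid at every sample size without a model for either series.

Rejection of $\mathcal H_0(\ell)$ is evidence of interaction beyond range $\ell$; it does not establish the shape of the decay. We have not optimised the constants of the tests in Theorems 1 and 2, which may need large samples. It remains open whether the sharp power is attainable when the shape of the tail is also unknown.

## References

1. D. A. J. Blythe, "A rigorous and efficient asymptotic test for power-law cross-correlation," arXiv:1309.4073, 2013.
2. B. Podobnik and H. E. Stanley, *Phys. Rev. Lett.* 100, 084102, 2008.
3. G. F. Zebende, *Physica A* 390, 614–618, 2011.
4. B. Podobnik, Z.-Q. Jiang, W.-X. Zhou and H. E. Stanley, *Phys. Rev. E* 84, 066118, 2011.
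5. D. A. J. Blythe, V. V. Nikulin and K.-R. Müller, "Robust statistical detection of power-law cross-correlation," *Sci. Rep.* 6, 2016.
6. T. S. Prass and G. Pumi, "On the behavior of the DFA and DCCA in trend-stationary processes," arXiv:1910.10589.
7. R. Sela and C. Hurvich, *J. Time Ser. Anal.* 33, 340–363, 2012.
8. L. Kristoufek, "Testing power-law cross-correlations: rescaled covariance test," *Eur. Phys. J. B* 86, 2013.
9. X. Shao, "A generalized portmanteau test of independence between two stationary time series," arXiv:0810.2276.
10. A. Betken and H. Dehling, "Test for independence of long-range dependent time series using distance covariance," arXiv:2107.03041.
11. K. D. Harris, "A shift test for independence in generic time series," arXiv:2012.06862.
12. A. E. Yuan and W. Shou, "A rigorous and versatile statistical test for correlations between stationary time series," *PLoS Biol.* 22, 2024.
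13. S. Yao and Y. Zhou, "A spectral boundary for independence learnability," arXiv:2610.38999.
14. E. Boguslavskaya, "Testing independence from one pair of paths," arXiv:2612.50788.
15. S. Samko, A. Kilbas and O. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.
16. A. Máté, P. Nevai and V. Totik, "Szegő's extremum problem on the unit circle," *Ann. of Math.* 134, 1991.
17. B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.* 22, 1994.
18. L. Devroye, A. Mehrabian and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693.

# Appendices

## A Consequences of the model assumptions

Constants $C,c$ never depend on $N,n,\ell$ or $\rho$. For sequences we write $\hat\gamma(\lambda)=\sum_s\gamma(s)e^{-is\lambda}$.

Call two sets of times *separated* if their distance exceeds $\ell$. The restrictions of an $\ell$-dependent process to separated sets are independent, even if the sets interlace. Indeed, for finite sets the union splits into consecutive runs, each belonging to one set, and these runs are mutually independent by induction.

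Put $\tau=\max(1-\beta,\sigma/2)$ and $\delta=\sigma-\tau\in[0,\sigma/2]$. By (A2), $|\gamma(s)|\le C(1+|s|)^{\tau-1}$ and $|\gamma(s+1)-\gamma(s)|\le C(1+|s|)^{\tau-2}$. Splitting the sums at $|s|=1/|\lambda|$ and summing the outer part by parts gives
$$|\hat\gamma(\lambda)|\le C|\lambda|^{-\tau},\qquad\Big|\sum_{|s|\le\ell}\gamma(s)e^{-is\lambda}\Big|\le C(|\lambda|+1/\ell)^{-\tau}. \tag{4}$$
In particular $|\hat\gamma|^2\le Cf_1f_2$, so $Q_\rho$ exists for small $\rho$.

Under (3) with $\mu<\infty$,
$$\epsilon_N:=\rho\ell^{1-\beta-\sigma}=O\big(\sqrt{\ell/N}\big)\to0,\qquad\rho\ell^{-\delta}\to0 . \tag{5}$$
For the second statement, note that $\delta=0$ forces $\rho=\epsilon_N$.

## B Method details

A *wavelet* is a function $\psi=\varphi^{(d)}$ with $\varphi\in C_c^\infty(\mathbb R)$ real. Let $\psi_\ell(s)$ be $\ell^d$ times the $d$-th forward difference of $s\mapsto\varphi(s/\ell)$. This is an average of $\psi$ over $[s/\ell,(s+d)/\ell]$, and the filter $\psi_\ell$ annihilates polynomials of degree less than $d$. Riemann sums and summation by parts give
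$$\ell^{-1}\hat\psi_\ell(u/\ell)\to\hat\psi(u),\qquad \ell^{-1}|\hat\psi_\ell(u/\ell)|\le C_\psi\min(|u|,u^{-2})\quad(|u|\le\pi\ell). \tag{6}$$

Let $\mathcal A_{K,r}$ be the set of $x\in\mathbb R^{\{-K,\dots,K\}}$ with the following property: every interval of $K+1$ integers containing $0$ has at most $r$ indices $k$ with $x_k\ge x_0$. This set is open.

A *design* consists of:

- finitely many pairs of wavelets $(\psi_i,\tilde\psi_i)$, the two supports in each pair being at distance greater than $1$;
- an integer $L$ which exceeds by at least $2$ the diameter of the union of all supports;
- positive integers $K,r,J$ and positive numbers $\Lambda,\eta$;
- a smooth, compactly supported function $h$ with $0\le h\le1_{\mathcal A_{K,r}}$.

These must satisfy
$$\frac r{K+1}+\frac{2(2K+1)^2}{J+1}+\eta\sum_{k,k'}\|\partial_k\partial_{k'}h\|_\infty<\alpha . \tag{7}$$

**Algorithm 1** (inputs: a design, a range $\ell$, and normalisers $v_1,v_2>0$).

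1. Compute $a_i(t)=v_1^{-1}\sum_s\psi_{i,\ell}(s)Y_1(t+s)$ and $b_i(t)=v_2^{-1}\sum_s\tilde\psi_{i,\ell}(s)Y_2(t+s)$.
2. With $\chi(x)=\max(-\Lambda,\min(x,\Lambda))$, form the vector $\xi(t)$ with entries
$$\xi_k(t)=\sum_i\chi(a_i(t))\,\chi(b_i(t+kL\ell)),\qquad|k|\le K .$$
3. Let $B\ge\ell$ be a fixed integer multiple of $\ell$ such that $\xi(t)$ uses only times within $B$ of $t$. Let $\xi^{(j)}$ be $\xi$ computed from $Y_1$ and $Y_2(\cdot+10jB)$.
4. With $s,t$ ranging over the integers in $\big((10J+1)B,\;N-(10J+1)B\big]$, compute
$$T=\frac1{\sqrt{N\ell}}\sum_t\xi(t),\qquad S^{(j)}=\frac1{N\ell}\sum_{|s-t|\le3B}\xi^{(j)}(s)\,\xi^{(j)}(t)^\top\quad(|j|\le J).$$
5. Let $\mathcal C$ be the event that $|S^{(j)}-S^{(0)}|_\infty\le\eta$ for all $|j|\le J$, where $|\cdot|_\infty$ is the largest absolute entry. Reject with probability $h(T)1_{\mathcal C}$.

If $\ell$ or $N/\ell$ is below the constant $C_0$ of Proposition D.2, the test does not reject.

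## C Derivation of the constant $\kappa$

Let $\mathcal G$ be the set of smooth real functions equal to $g_0$ on $|x|\ge1$. The first proof uses the Weyl fractional derivative [15].

**Proposition C.1.** $\inf_{g\in\mathcal G}\mathcal E(g)=\kappa$.

*Proof.* Even and odd functions are orthogonal for $\mathcal E$. Each of the two parts of $g$ has the form $x^eF(x^2)$, with $e\in\{0,1\}$ and $F$ smooth on $[0,\infty)$. Moreover $F(y)=A_ey^{-(\beta+e)/2}$ for $y\ge1$. Put
$$D^\sigma F(y)=-\frac1{\Gamma(1-\sigma)}\int_y^\infty F'(z)(z-y)^{-\sigma}dz .$$
We claim that
$$\mathcal E\big(x^eF(x^2)\big)=4^\sigma\int_0^\infty|D^\sigma F(y)|^2\,y^{\sigma+e-1/2}\,dy. \tag{8}$$

We have $D^\sigma\exp(-ty)=t^\sigma\exp(-ty)$. On the pair $\exp(-sy),\exp(-ty)$, the bilinear forms associated with the two sides of (8) both equal
$$4^\sigma\,\Gamma(\sigma+e+\tfrac12)\,(st)^\sigma(s+t)^{-\sigma-e-1/2}.$$
Hence (8) holds on the span of the decaying exponentials.

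Choose $\beta'$ with $\max(0,\frac12-\sigma)<\beta'<\min(\beta,1)$. On $C^1$ functions vanishing at infinity, use the norm $\|F\|=\sup_y(1+y)^{1+(\beta'+e)/2}|F'(y)|$. If $\|F\|\le1$, then $|D^\sigma F|\le C(1+y)^{-\sigma-(\beta'+e)/2}$. Also, $x^eF(x^2)$ and its derivative are bounded by $C(1+|x|)^{-\beta'}$ and $C(1+|x|)^{-\beta'-1}$ respectively. So its Fourier transform is at most $C|u|^{\beta'-1}$, and $u$ times this transform is bounded in $L^2$. Both sides of (8) are therefore continuous in this norm.

Since $\beta'<\beta$, our $F$ is a limit of functions with compactly supported derivative. For those, $\exp(y)F'(y)$ is a uniform limit of polynomials in $\exp(-y)$. This proves (8).

For $y\ge1$ and $b=(\beta+e)/2$, the beta integral gives $D^\sigma F(y)=A_e\frac{\Gamma(b+\sigma)}{\Gamma(b)}y^{-b-\sigma}$. The contributions of $[1,\infty)$ to (8), summed over $e$, are thus exactly $\kappa$.

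For $\varphi\in C_c^\infty(0,1)$, the function $\Gamma(\sigma)^{-1}\int_0^\infty\varphi(y+z)z^{\sigma-1}dz$ is smooth, vanishes for $y\ge1$, and is mapped to $\varphi$ by $D^\sigma$. Adding such functions to $F$ makes the contribution of $(0,1)$ arbitrarily small. ∎

Let $\mathcal W$ be the linear space of finite sums
$$w(x)=\sum_i\int\psi_i(y)\tilde\psi_i(y+x)\,dy \tag{9}$$
over pairs of wavelets whose supports are at distance greater than $1$. Each such $w$ is supported in $|x|>1$ and has integral zero. Put $\mathcal V(w)=\frac1{2\pi}\int|\hat w(u)|^2|u|^{-2\sigma}du$.

**Proposition C.2.** $\sup\{\int wg_0:\ w\in\mathcal W,\ \mathcal V(w)=1\}=\sqrt\kappa$.

*Proof.* Work in the real Hilbert space of functions in $L^2(|u|^{2\sigma}du/2\pi)$ satisfying $\Psi(-u)=\overline{\Psi(u)}$. Let $W=\{|u|^{-2\sigma}\hat w:w\in\mathcal W\}$. For $g\in\mathcal G$, Parseval's identity gives
$$\int wg_0=\langle\hat g,|u|^{-2\sigma}\hat w\rangle,\qquad\mathcal V(w)=\big\||u|^{-2\sigma}\hat w\big\|^2 .$$
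The supremum is therefore $\operatorname{dist}(\hat g,W^\perp)$, for every $g\in\mathcal G$. By Proposition C.1 it is at most $\sqrt\kappa$. For the reverse inequality it suffices to show that each $\Psi\in W^\perp$ is a limit of Fourier transforms of functions in $C_c^\infty(-1,1)$.

Since $\sigma<1$, the function $iu\Psi$ is locally square integrable and tempered. Let $k$ be a real distribution whose derivative has Fourier transform $iu\Psi$. Every $w\in\mathcal W$ has a compactly supported primitive, so $k(w)=\frac1{2\pi}\int\Psi\overline{\hat w}=0$.

In (9), take $\psi$ to be the $d$-th derivative of an approximate identity, and $\tilde\psi$ the $d$-th derivative of any test function supported in $|x|>1$. This shows that $k^{(2d)}=0$ on $|x|>1$, so $k$ is a polynomial on each of the two half-lines. For every test function $\varphi$ we have $u\Psi\hat\varphi\in L^2$, and hence $k'*\varphi\in L^2$. The two polynomials are therefore constants $k_+$ and $k_-$.

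Now let $\varphi$ have integral one and support in $(-\frac14,\frac14)$. Take
$$\psi=\sum_{i=0}^d(-1)^i\binom di\varphi(\cdot-4i),\qquad\tilde\psi=\psi(\cdot+4d-2).$$
Both have $d$ vanishing moments, so they are wavelets. Their supports are at distance at least $3/2$. The corresponding $w$ has $\int_0^\infty w=(-1)^d$. Thus $0=k(w)=(-1)^d(k_+-k_-)$.

After subtracting a constant, $k$ is supported in $[-1,1]$ and $\hat k=\Psi$ almost everywhere. Dilation is strongly continuous in our Hilbert space. Shrinking the support of $k$ slightly and then mollifying gives the required approximation. ∎

## D Theory

We start with a variant of the counting argument of Harris [11]. The case $r=1$ is contained in his Theorem 2.

**Proposition D.1.** *Suppose that shifting the index of a random sequence $(Z_k)_{k\in\mathbb Z}$ by any of $1,\dots,K$ changes its law by at most $\epsilon$ in total variation. Then*
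$$\Pr\big((Z_k)_{|k|\le K}\in\mathcal A_{K,r}\big)\le\frac r{K+1}+\epsilon .$$

*Proof.* Call $i$ good if $(Z_{i+k})_{|k|\le K}\in\mathcal A_{K,r}$. If $\{0,\dots,K\}$ contained $r+1$ good indices, the one with the smallest value would violate the definition on that interval. So at most $r$ are good. Now take expectations. ∎

**Proposition D.2.** *For every design there is $C_0$ such that, if $\ell\ge C_0$ and $N\ge C_0\ell$, Algorithm 1 has level $\alpha$ on $\mathcal H_0(\ell)$ for all $v_1,v_2$. The same holds if, in (1), $U_1$ is a fixed sequence and $U_2$ is a fixed sequence translated by an amount uniform on at least $C_0\ell$ consecutive integers.*

*Proof.* All constants in this proof depend on the design only. The filters remove the trends. For large $\ell$, the two factors of each product in $\xi_k(t)$ use separated sets of times.

Let $V'$ be an independent copy of $V$. A prime marks quantities computed from $Y_1$ and $Y_2'(t)=\phi_2(U_2(t),V'(t))$. Write $U=(U_1,U_2)$.

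*Part I: conditional moments.* Given $U$, the sequences $\xi$ and $\xi'$ are bounded and $3B$-dependent. By separation, $\mathbb E(\xi(t)\mid U)=\mathbb E(\xi'(t)\mid U)$ for every $t$. So $T$ and $T'$ have the same conditional mean $m$. The products of means cancel in the difference of their conditional covariance matrices, which leaves
$$\Sigma-\Sigma'=\mathbb E(S^{(0)}\mid U)-s_0,\qquad\text{where } s_j:=\mathbb E(S'^{(j)}\mid U). \tag{10}$$
Each term of $S^{(j)}$ uses $Y_1$ within $4B$ of some $t$, and $Y_2$ within $4B$ of $t+10jB$. These sets are separated if $j\ne0$. Hence
$$\mathbb E(S^{(j)}\mid U)=s_j\qquad(j\ne0). \tag{11}$$
Finally, each entry of $S^{(j)}$ is a sum of at most $N$ terms of size $O(1/N)$ which are $O(\ell)$-dependent given $U$. Its conditional variance is therefore $O(\ell/N)$.

*Part II: the event $\mathcal C$ controls $\Sigma-\Sigma'$.* Since $V'$ is stationary, $s_j$ is a fixed function of $U_1$ and $U_2(\cdot+10jB)$. So $(s_j)_{j\in\mathbb Z}$ is stationary.

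Apply Proposition D.1, with $r=1$ and $J$ in place of $K$, to each entry and to its negative. Outside an event of probability at most $2(2K+1)^2/(J+1)$, every entry of $s_0$ lies between the smallest and the largest of the corresponding entries of $s_j$, $0<|j|\le J$. In that case (10) and (11) give
$$|\Sigma-\Sigma'|_\infty\le\max_{0<|j|\le J}\big|\mathbb E(S^{(0)}-S^{(j)}\mid U)\big|_\infty .$$
By Chebyshev's inequality,
$$\Pr\big(\mathcal C,\ |\Sigma-\Sigma'|_\infty>2\eta\big)\le\frac{2(2K+1)^2}{J+1}+O(\ell/N). \tag{12}$$

*Part III: Gaussian comparison.* Given $U$, split the centred sum $T-m$ into blocks of $q=\lceil\sqrt{N\ell}\,\rceil$ terms, separated by gaps of $3B$ terms. The gaps contribute variance $O(\ell/q)$. The blocks are independent, and each has fourth moment $O(q^2/N^2)$. Lindeberg's replacement argument yields
$$\mathbb E(h(T)\mid U)=\int h\,d\mathcal N(m,\Sigma)+O\big((\ell/N)^{1/4}\big),$$
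and likewise for $T'$ and $\Sigma'$. Linear interpolation between the covariance matrices shows that the two Gaussian integrals differ by at most $\frac12|\Sigma-\Sigma'|_\infty\sum_{k,k'}\|\partial_k\partial_{k'}h\|_\infty$.

The event $\{|\Sigma-\Sigma'|_\infty\le2\eta\}$ depends only on $U$. Splitting according to it and using (12), we obtain
$$\mathbb E\,h(T)1_{\mathcal C}\le\mathbb E\,h(T')+\eta\sum_{k,k'}\|\partial_k\partial_{k'}h\|_\infty+\frac{2(2K+1)^2}{J+1}+O\big((\ell/N)^{1/4}\big).$$
The series $Y_2'$ is stationary and independent of $Y_1$, so $(T_k')_{k\in\mathbb Z}$ is stationary. Proposition D.1 gives $\mathbb Eh(T')\le r/(K+1)$. The strict inequality (7) absorbs the error term when $C_0$ is large.

Stationarity of $U_1$ was not used. Stationarity of $U_2$ entered only through Proposition D.1, for translations of size $O(\ell)$. In the second setting of the proposition these change the law of $U_2$ by $O(1/C_0)$, which is absorbed in the same way. ∎

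**Proposition D.3.** *Given $\varepsilon>0$ and parameters $(\sigma,\beta,A_\pm)$, there are a design, a neighbourhood $\mathcal O$ of these parameters and $\iota\in(0,1]$ with the following property. Along any sequence (3) with parameters in $\mathcal O$, with $\mu\le1/\varepsilon$, and with*
$$\big|\log v_j^2-\log(c_j\ell^{2H_j})\big|\le\iota\qquad(j=1,2),$$
*the lower limit of the power of Algorithm 1 at $Q_\rho$ is at least $\Phi(\mu-z_\alpha)-\varepsilon$.*

*Proof. Part I: the statistic without clipping.* Let $\bar T$ be $T$ with $\chi$ replaced by the identity, and let $w$ be given by (9). Suppose first that $v_j^2=c_j\ell^{2H_j}$.

By (A1) and (6), for all large $\ell$ the spectral densities of the $a_i$ and $b_i$ at frequency $u/\ell$ are at most
$$C\ell\min(1,|u|^{-3}). \tag{13}$$
Here $C$ depends on the wavelets only, because the spare power of $|u|$ in (6) absorbs the bound on $f_j$ away from zero. By (4), the cross-spectral density of $a_i$ and $b_{i'}$ is $O(\rho\ell^{-\delta})$ times (13), and this factor tends to zero by (5).

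Regard the covariance functions as step functions of $x=\text{lag}/\ell$. Dominated convergence gives their pointwise limits. With Parseval's identity it also gives convergence of their $L^2$ norms. So they converge in $L^2(\mathbb R)$. The limit for $a_i,a_{i'}$ is
$$\frac1{2\pi}\int\hat\psi_i(u)\overline{\hat\psi_{i'}(u)}\,|u|^{1-2H}e^{iux}du,$$
and the limit for $b_i,b_{i'}$ is analogous. For $a_i,b_{i'}$ the limit is zero, both in $L^2$ and uniformly. Since $\hat w=\sum_i\overline{\hat\psi_i}\,\hat{\tilde\psi}_i$, Isserlis's theorem gives
$$\operatorname{cov}(\bar T_k,\bar T_{k'})\to\Theta_{kk'}:=\frac1{2\pi}\int|\hat w(u)|^2|u|^{-2\sigma}e^{i(k'-k)Lu}du .$$
Only lags beyond $\ell$ enter the means. So (A2), (3) and Riemann sums give
$$\mathbb E\bar T_k\to m_k:=\frac\mu{\sqrt\kappa}\int w(x)g_0(x+kL)\,dx .$$

A linear combination of the $\bar T_k$ is a quadratic form of norm $O((N\ell)^{-1/2})$ in a Gaussian vector. By (13), the covariance matrix of that vector has norm $O(\ell)$. The coefficients in the chi-square expansion of the form therefore tend to zero uniformly, and $\bar T\to\mathcal N(m,\Theta)$ in law. For general normalisers, $\bar T$ is multiplied by a deterministic factor in $[e^{-\iota},e^\iota]$.

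*Part II: choice of the design.* By Proposition C.2, choose $w$ with $\mathcal V(w)=1$ and $\int wg_0$ close to $\sqrt\kappa$. Take $\alpha'<\alpha$ close to $\alpha$, take $z>z_{\alpha'}$ close to $z_{\alpha'}$, and put $r=\lfloor\alpha'(K+1)\rfloor$.

Let the $Z_k$ be independent standard normal variables, and let $\mathbf e_0$ be the unit vector of index $0$. By the strong law of large numbers, the following has probability tending to one as $K\to\infty$: every interval of $K+1$ integers containing $0$ has fewer than $r$ indices $k\ne0$ with $Z_k\ge z$. On this event, $Z+m_0\mathbf e_0\in\mathcal A_{K,r}$ whenever $Z_0+m_0\ge z$. Fix $K$ large. By Dini's theorem, choose $h$ so that $\mathbb Eh(Z+m_0\mathbf e_0)$ is close to $\Pr(Z+m_0\mathbf e_0\in\mathcal A_{K,r})$ for all $m_0\in[0,1/\varepsilon]$.

As $L\to\infty$, $\Theta$ tends to the identity by the Riemann–Lebesgue lemma, and $m_k\to0$ for $k\ne0$. These choices can therefore be made so that
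$$\int h\,d\mathcal N(m,\Theta)>\Phi(\mu-z_\alpha)-\varepsilon/2\qquad(0\le\mu\le1/\varepsilon).$$
By continuity, this persists on a small neighbourhood $\mathcal O$ of the parameters, and after scaling by any factor in $[e^{-\iota},e^\iota]$ with $\iota$ small.

*Part III: clipping.* We use the Gaussian Poincaré inequality $\operatorname{var}F(Z)\le\|\operatorname{cov}Z\|\,\mathbb E|\nabla F(Z)|^2$. The squared gradient of $ab-\chi(a)\chi(b)$ is at most $(a^2+b^2)1\{\max(|a|,|b|)\ge\Lambda\}$. With (13), this shows that $\limsup_N\operatorname{var}(\bar T_k-T_k)\to0$ as $\Lambda\to\infty$.

For a centred Gaussian pair $(a,b)$, Gaussian interpolation gives
$$\mathbb E\chi(a)\chi(b)=\operatorname{cov}(a,b)\int_0^1\mathbb E_t\,\chi'(a)\chi'(b)\,dt,$$
where $\mathbb E_t$ keeps the marginals and multiplies the covariance by $t$. Hence
$$|\mathbb E(ab-\chi(a)\chi(b))|\le|\operatorname{cov}(a,b)|\,\big(\Pr(|a|>\Lambda)+\Pr(|b|>\Lambda)\big).$$
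For the pairs occurring in $T$, the Riemann sums of Part I show that $\sqrt{N/\ell}\,|\operatorname{cov}(a,b)|$ is bounded. All these upper limits are uniform over $\mathcal O$ and $\mu\le1/\varepsilon$. We may thus fix $\Lambda$ so that $\limsup_N\mathbb E|h(T)-h(\bar T)|\le\varepsilon/2$. We then fix $\eta$ and $J$ to satisfy (7).

*Part IV: the event $\mathcal C$.* Each entry of $S^{(j)}$ depends on $O(N)$ of the variables $a_i(t),b_i(t)$, with partial derivatives $O(1/N)$. By the Poincaré inequality its variance is $O(\ell/N)$.

All covariances between the $a_i$ and the $b_{i'}$ tend to zero uniformly. By Gaussian interpolation, $\mathbb ES^{(j)}$ differs by $o(1)$ from its value for independent series with the same marginals. That value does not depend on $j$. Hence $Q_\rho(\mathcal C)\to1$. ∎

**Proposition D.4.** *Assume (3), with $\mu<\infty$ and $\rho_0$ small enough. Any tests which have level $\alpha$ at the Gaussian members of $\mathcal H_0(\ell)$ with spectral densities $f_1,f_2$ have power at most $\Phi(\mu-z_\alpha)+o(1)$ at $Q_\rho$.*

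*Proof.* Fix $g\in\mathcal G$ and write $\nu_j=2H_j-1$, so that $\nu_1+\nu_2=2\sigma$. Define
$$\gamma_\ell(s)=\ell^{-\beta}g(s/\ell)+e_\ell(s),\qquad e_\ell(s)=(\gamma(s)-g_0(s))1\{|s|>\ell\}.$$
Then $\gamma-\gamma_\ell$ vanishes for $|s|>\ell$. By (A2), $\sum|e_\ell|=O(\ell^{-\beta})$ and $\sum e_\ell^2=O(\ell^{-2\beta-1})$.

Put $\hat g_\ell(u)=\ell^{-1}\sum_sg(s/\ell)e^{-isu/\ell}$. Summation by parts, once as in (4) and twice for large $u$, together with Riemann sums, gives
$$\hat g_\ell(u)\to\hat g(u),\qquad|\hat g_\ell(u)|\le C_g\min(|u|^{-\tau},u^{-2})\qquad(0<|u|\le\pi\ell). \tag{14}$$

*Part I: construction of a null law.* Let $p=\hat\gamma-\hat\gamma_\ell$, a trigonometric polynomial of degree at most $\ell$, and let $\lambda_+=|\lambda|+1/\ell$. By (4) and summation by parts,
$$\rho|p|\le C\rho\lambda_+^{-\tau}+C_g\rho\ell^{-\beta}\lambda_+^{-1}\le E\,\lambda_+^{-\sigma},\qquad E(\lambda):=C\rho\lambda_+^\delta+C_g\epsilon_N .$$
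Here $C$ does not depend on $g$.

For $|a|<1$, the Fejér mean of degree $\ell$ of $|\lambda|^{-a}$ lies between two constant multiples of $\lambda_+^{-a}$. This follows because the Fejér kernel is at most $C\ell(1+\ell|x|)^{-2}$, and at least $c\ell$ on $|x|\le1/\ell$. Combining the cases $a=\nu_j-\delta$ and $a=\nu_j$, we obtain even trigonometric polynomials $q_j$ of degree at most $\ell$ with
$$E\lambda_+^{-\nu_j}\le q_j\le CE\lambda_+^{-\nu_j}\le C'Ef_j .$$
Thus $q_1q_2\ge\rho^2|p|^2$. If $\rho_0$ is small, independently of $g$, then $\tilde f_j:=f_j-q_j\ge f_j/2$ for large $N$. By (5), $\tilde f_j/f_j\to1$ uniformly on $|\lambda|\le x/\ell$ for each fixed $x$.

Let $V=(V_1,V_2)$ be Gaussian with spectral densities $q_1,q_2$ and cross-spectral density $\rho p$. It is $\ell$-dependent. Let $U_1,U_2$ be Gaussian with spectral densities $\tilde f_1,\tilde f_2$, independent of each other and of $V$. The law $P$ of $(U_1+V_1,U_2+V_2)$ lies in $\mathcal H_0(\ell)$. It has the same marginals as $Q_\rho$, and the two cross-covariances differ by $\rho\gamma_\ell$.

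*Part II: the distance between the covariance matrices.* Let $\Sigma_P,\Sigma_Q$ be the covariance matrices of the sample, and put
$$\mathsf M=\Sigma_P^{-1/2}(\Sigma_Q-\Sigma_P)\Sigma_P^{-1/2}.$$
Let $\mathsf T_1,\mathsf T_2,\mathsf R$ be the $N\times N$ Toeplitz matrices with symbols $\tilde f_1,\tilde f_2,\rho\hat\gamma_\ell$, and put $\mathsf A=\mathsf T_1^{-1/2}\mathsf R\mathsf T_2^{-1/2}$. Since $\Sigma_P\ge\operatorname{diag}(\mathsf T_1,\mathsf T_2)$, we have $\|\mathsf M\|\le\|\mathsf A\|$ and $\|\mathsf M\|_F^2\le2\|\mathsf A\|_F^2$. By the Cauchy–Schwarz inequality and (14),
$$\|\mathsf A\|\le\sup_\lambda\frac{\rho|\hat\gamma_\ell|}{(\tilde f_1\tilde f_2)^{1/2}}\le C_g\epsilon_N\to0 .$$

Consider the trigonometric polynomials with frequencies $1,\dots,N$. Let $(P_i)$ and $(P_k')$ be orthonormal bases of this space for the measures $\tilde f_1d\lambda/2\pi$ and $\tilde f_2d\lambda/2\pi$. Bessel's inequality in $k$ gives
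$$\|\mathsf A\|_F^2=\sum_{i,k}\Big|\frac\rho{2\pi}\int\hat\gamma_\ell\overline{P_i}P_k'\Big|^2\le\frac{\rho^2}{2\pi}\int\frac{|\hat\gamma_\ell|^2\,\mathcal K_N}{\tilde f_2}\,d\lambda,\qquad\mathcal K_N=\sum_i|P_i|^2 . \tag{15}$$
The number $\mathcal K_N(\lambda)$ is the maximum of $|F(\lambda)|^2$ over polynomials $F$ of unit norm for the first measure. Its asymptotics at a fixed frequency are classical [16]. We need frequencies of order $1/\ell$, so we argue directly.

Let $q=\lceil\sqrt{N\ell}\,\rceil$ and $D(y)=q^{-1}\sum_{k=0}^{q-1}e^{iky}$. Then $D(0)=1$ and $|D(y)|\le\min(1,\pi/(q|y|))$ on $[-\pi,\pi]$. The polynomial $F(x)D(x-\lambda)$ has at most $N+q$ frequencies. Applying the Cauchy–Schwarz inequality to its coefficients gives
$$\mathcal K_N(\lambda)\le(N+q)\sup_{|y|\le\pi}\frac{|D(y)|^2}{\tilde f_1(\lambda+y)}\le CN(|\lambda|+1/q)^{\nu_1}. \tag{16}$$
Take $\lambda=u/\ell$ with $u\ne0$ fixed. Then $q|\lambda|\to\infty$. So for every $\epsilon>0$, the region $|y|>\epsilon|\lambda|$ contributes $o(|\lambda|^{\nu_1})$ to the supremum. Consequently
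$$\mathcal K_N(u/\ell)\le(1+o(1))\,N|u/\ell|^{\nu_1}/c_1 .$$

If $\hat\gamma_\ell$ is replaced by $\hat e_\ell$, the right-hand side of (15) is $O(\rho^2N\ell^{-2\beta-1})=O(\ell^{2\sigma-2})$, which tends to zero. By Minkowski's inequality we may therefore replace $\hat\gamma_\ell(u/\ell)$ by $\ell^{1-\beta}\hat g_\ell(u)$.

Substitute $\lambda=u/\ell$ and extract the factor $\rho^2N\ell^{-\theta}$. By (14) and (16), the remaining integrand is at most
$$C_g\min(|u|^{-2\tau},u^{-4})\,(1+|u|)^{\nu_1}|u|^{\nu_2}.$$
This is integrable, because $\nu_2-2\tau\ge-\nu_1>-1$ and $2\sigma-4<-1$. The reverse Fatou lemma yields
$$\limsup_N\tfrac12\|\mathsf M\|_F^2\le\mu^2\,\mathcal E(g)/\kappa .$$

*Part III: the likelihood ratio.* Let $\beta_i$ be the eigenvalues of $\mathsf M$. Pass to a subsequence along which $\frac12\sum_i\beta_i^2\to v$. In suitable coordinates the observations are independent normal variables $Z_i$, with variance $1$ under $P$ and $1+\beta_i$ under $Q_\rho$. The log-likelihood ratio is
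$$\frac12\sum_i\Big(\frac{\beta_i}{1+\beta_i}Z_i^2-\log(1+\beta_i)\Big).$$
Since $\max_i|\beta_i|\to0$, it converges in law to $\mathcal N(-v/2,v)$ under $P$ and to $\mathcal N(v/2,v)$ under $Q_\rho$. By the Neyman–Pearson lemma the limiting power is at most $\Phi(\sqrt v-z_\alpha)$. Now take the infimum over $g$ and apply Proposition C.1. ∎

**Proof of Theorem 1.** For $\mu<\infty$, Proposition D.4 gives the upper bound for both null hypotheses. Propositions D.2 and D.3, with $v_j^2=c_j\ell^{2H_j}$ and $\varepsilon\downarrow0$, give the lower bound. For $\mu=\infty$, apply Theorem 3(i) and (ii), proved independently below, with $n=\ell$. ∎

**Proof of Theorem 2.** By Proposition D.3 and compactness, there are finitely many designs and $\iota>0$ with the following property. To each point $x$ of the grid $\iota\mathbb Z$ we can assign one of these designs which serves all $\sigma\in\mathcal I$ with $|\sigma-x|\le\iota$, with tolerance $\iota$ in the normalisers.

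Let $q=\lceil\sqrt{N\ell}\,\rceil$, and draw $\zeta$ uniformly from $\{2q,\dots,3q\}$. We use $Y_1$ on $[1,q]$ and $Y_2$ on $\zeta+[1,q]$ as a pilot sample. Fix a non-zero wavelet $\psi$. Let $\hat s_j(\ell)$ be the mean square of the pilot sample of $Y_j$ after filtering by $\psi_\ell$. Under $Q_\rho$, Part I of the proof of Proposition D.3 shows that
$$\mathbb E\hat s_j(\ell)\sim c_j\ell^{2H_j}\,\frac1{2\pi}\int|\hat\psi(u)|^2|u|^{1-2H_j}du,$$
with relative variance $O(\ell/q)$. So $\frac12\log_2(\hat s_j(2\ell)/\hat s_j(\ell))$, truncated to $[\frac12,1]$, estimates $H_j$ consistently. We thereby obtain estimates of $\sigma$ and of $\log(c_j\ell^{2H_j})$ whose errors tend to zero in probability.

Following Le Cam's discretisation device, round these three estimates by $x\mapsto\iota\lfloor x/\iota+\omega\rfloor$, where $\omega$ is independent and uniform on $[0,1]$. Use the results to select the design and $\log v_j^2$. Apply Algorithm 1 to the observations after time $5q$. Do not reject if $\ell$, $q/\ell$ or $(N-5q)/\ell$ is below the largest of the constants $C_0$.

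With probability tending to one, the rounded estimates equal the rounded true values. Those are within $\iota$ of the truth and are deterministic given $\omega$. The claim about power follows from Proposition D.3 and Fatou's lemma.

Now consider a law in $\mathcal H_0(\ell)$. The pilot estimates do not depend on the trends. The two pilot intervals and the main sample are separated, so the three corresponding pieces of $V$ are independent, and their laws do not depend on $\zeta$. By stationarity, $\tilde U_2=U_2(\zeta+\cdot)$ is also independent of $\zeta$.

Condition on $U_1$, $\tilde U_2$, $\omega$ and the two pilot pieces of $V$. The design and the normalisers are then fixed, while $U_2=\tilde U_2(\cdot-\zeta)$ with $\zeta$ still uniform. The second statement of Proposition D.2 gives level $\alpha$. ∎

**Proof of Theorem 3.** We use the notation of Section 2.3.

(i) Extend $a_i,b_i$ to all $i\in\mathbb Z$ by the same filters. The two sequences use sets of times at distance $n+1>\ell$, so they are independent. The sequence $(b_i)$ is stationary, and hence so is $(Z_k)$. Proposition D.1 with $r=1$ bounds the level by $1/(K+1)\le\alpha$. The event $\widehat R\ge\ell$ requires rejection at the first scale $n_*2^i$ which is at least $\ell$, and this scale is deterministic.

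(ii) The filter taking $Y_j$ to $D_j$ has gain $W_n(\lambda)=|2\sin(n\lambda/2)|^{d+1}/|2\sin(\lambda/2)|$. Therefore
$$\operatorname{var}\sum_ix_ia_i=\frac1{2\pi}\int|\hat x(2n'\lambda)|^2\,W_n^2f_1\,d\lambda .$$
By (A1), $W_n^2f_1\le Cn^{2H+1}\min(1,(n\lambda)^{-2})$. Also $W_n^2f_1\ge cn^{2H+1}$ on $[\pi/2n,\pi/n]$, which contains a full period of $\hat x(2n'\cdot)$. Summing over periods, and arguing in the same way for $b$, we get
$$cn^{2H}I\le\operatorname{cov}(a)\le Cn^{2H}I,\qquad cn^{2G}I\le\operatorname{cov}(b)\le Cn^{2G}I . \tag{17}$$

Since $\theta\ge1$ and $\rho\le1$, we may assume that $M\ge8K+2$; otherwise the bound is trivial for large $C$. The statistic $F_k$ is a quadratic form in the standardised innovations. Its variance is at most a constant, depending on their fourth moment, times the squared Frobenius norm of the form. That squared norm is at most $\|\operatorname{cov}(a)\|\operatorname{trace}\operatorname{cov}(b)$. Hence
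$$\operatorname{var}F_k\le CMn^{2H+2G}.$$

Let $\mathsf B$ be the density of a sum of $2d+2$ independent uniform variables on $[-\frac12,\frac12]$. Apply (A2) and Riemann sums, and write the $2d$-th difference as an average of the $2d$-th derivative. As $n\to\infty$ this gives
$$\frac{\operatorname{cov}(a_0,b_k)}{\rho n^{2-\beta}}\to(-1)^dA_\pm\frac{\Gamma(\beta+2d)}{\Gamma(\beta)}\int\frac{\mathsf B(y)\,dy}{\big(|2k+1|(d+2)+y\big)^{\beta+2d}},$$
where $\pm$ is the sign of $2k+1$. The integral is positive and strictly decreasing in $|2k+1|$.

So for $n\ge n_0$, the larger of $|\mathbb EF_0|$ and $|\mathbb EF_{-1}|$ exceeds $|\mathbb EF_k|$ by at least $c\rho Mn^{2-\beta}$ for every $k\notin\{0,-1\}$ used by the test. Chebyshev's inequality gives the first bound. Summing it over the scales $n_*2^i<2x$ gives the second.

(iii) The test uses $V$ on at most $2M$ windows, separated by gaps of $n$ points. We decouple one window at a time, as in [17]. The joint law of these pieces is within $2M\mathrm b(n)$ of the law of independent pieces. The same holds for the law in which the windows of $Y_2$ use an independent copy of $V$. Under the latter law the argument of (i) applies. Since $4M\le N/n$, the first claim follows.

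In the Gaussian case, the filter coefficients are bounded and the windows are disjoint, so
$$\sum_k|\operatorname{cov}(a_i,b_k)|\le Cn\sum_{|s|>n}|\gamma_{12}(s)| .$$
The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$ [18]. By (17), the law of $(a,b)$ is therefore within
$$C\sqrt M\,n^{1-H-G}\sum_{|s|>n}|\gamma_{12}(s)|$$
of the product of its marginals. Under that product the test has level $\alpha$, and $M\le N/n$ completes the proof. ∎
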